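# ABDUCTION–DEDUCTION DISENTANGLEMENT: *How Many Domains Identify a Confounded Mechanism?*

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unobserved confounding, the prediction rule of a domain combines *abduction*, the posterior of a hidden state given the input, with *deduction*, the response probability given both. Source data reveal only this combination. Existing approaches therefore rely on proxies, model the response mechanism, or settle for partial identification. We show that finitely many domains determine the shared deduction map from one binary label per observation, with no proxy and no model for deduction. Suppose the hidden variable has $m$ states, the sources overlap, and their abduction log odds are linear in a fixed representation with unknown, generic slopes. Then $2m-1$ sources identify every measurable deduction map on which the sources disagree, up to one relabeling of the states, and $2m-2$ sources do not. We then let abduction be arbitrary as well, and require only that its *change* between domains be linear. If the states have distinct response probabilities, $\Theta(m)$ sources are necessary and sufficient. In both settings the sources restrict the target prediction rule exactly as much as they would if the confounder were observed. Under linear abduction we also bound the target risk of a classifier built from an approximate source fit.

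## 1 Introduction

A response mechanism can be identical in two populations that require different prediction rules. If an unobserved variable influences both input and response, the same input may point to different hidden circumstances in each population. Generalization then depends on a mechanism that no population displays on its own.

Anonymous (2026) calls the resulting constraint *abduction–deduction entanglement*; see also Jalaldoust & Bareinboim (2026). That work takes both maps to be linear in a representation and optimizes against all factorizations that fit the sources. It shows by example that a second source can exclude some factorizations. It does not determine whether further sources ever exclude all the wrong ones, how many would be needed, or whether linearity of the two maps is essential. We answer these questions.

**Motivating Example.** Several clinics record a case description $\tilde X$ and a binary outcome $Y$. Each patient has one of $m$ unrecorded disease subtypes $U$. Given the description and the subtype, the outcome follows the same law everywhere. Referral practices differ, so one description suggests different subtypes at different clinics. Each patient is seen once, and there is no test for the subtype. We would like to learn the outcome law of every subtype.

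In domain $s$, total probability gives

$$
P^s(y_1\mid\tilde x)=\sum_{u=1}^m \underbrace{P^s(u\mid\tilde x)}_{\text{abduction}}\ \underbrace{P(y_1\mid\tilde x,u)}_{\text{deduction}}. \tag{1}
$$

If deduction is unrestricted, it contributes $m$ new unknowns at every input. Additional inputs therefore do not obviously help, and a candidate model has great freedom to compensate for a wrong abduction map.

We show that this freedom ends at $2m-1$ sources when abduction is linear (Theorem 3.1). The same number of repeated binary trials per individual is needed to identify an $m$-component binomial mixture (Teicher, 1963). Here domains take the place of repeated trials. The threshold does not depend on the dimension of the representation, and the deduction map need not be generic or even continuous.

Linearity is needed only for what changes. With an arbitrary shared baseline for abduction and an arbitrary deduction map that distinguishes the states, $40m$ sources suffice (Theorem 3.3). These results give the exact set of compatible target rules (Corollary 3.4). Under linear abduction they are stable to errors in source fit (Theorem 4.1).

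**Notation.** We write $x=\phi(\tilde x)\in\mathbb R^d$ for a fixed representation and $[m]=\{1,\dots,m\}$ for the states, where $m\ge2$ is known. The all-ones vector is $\mathbf 1$, a vector is *constant* if it is a multiple of $\mathbf 1$, and $\Pi$ denotes an $m\times m$ permutation matrix. Primes mark a candidate model.

## 2 Abduction and Deduction

There are $K$ sources $P^1,\dots,P^K$ and a target $P^\star$. Let $f_s(\tilde x)=P^s(y_1\mid\tilde x)$, and let $p_s(\tilde x)$ be the vector of abduction probabilities.

**Assumption 2.1** (Shared deduction and overlap)**.** *There is a measurable map $\delta(\tilde x)\in[0,1]^m$ with $f_s=p_s^\top\delta$ in every domain. There is a probability measure $\mu$ on inputs, absolutely continuous with respect to every source input law, under which $X=\phi(\tilde X)$ has a Lebesgue density.*

Conclusions about maps hold $\mu$-almost everywhere (a.e.). Deduction may depend on features that $\phi$ discards, and the source input laws are otherwise unrestricted. Overlap takes the place of the transplant basis and support closure assumed by Anonymous (2026). Section B treats finite supports.

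**Assumption 2.2** (Linear shift)**.** *There are a shared measurable baseline $b(\tilde x)\in(0,\infty)^m$ with $b_m=1$, and affine functions $\ell_{s,u}(x)=a_{s,u}^\top x+a^0_{s,u}$ with $\ell_{s,m}=0$, such that in every domain*

$$
p_{s,u}(\tilde x)=\frac{b_u(\tilde x)\,e^{\ell_{s,u}(x)}}{\sum_v b_v(\tilde x)\,e^{\ell_{s,v}(x)}}. \tag{2}
$$

*The submodel $b\equiv\mathbf 1$ is called* linear abduction.

Equation (2) says that the abduction log odds of any two domains differ by an affine function of the representation. Linear abduction is the abduction model of Anonymous (2026). We write $A$ for the source coefficients and $A_\star$ for the target coefficients. Both are unknown.

**Assumption 2.3** (Diverse sources)**.** *The $K(m-1)$ vectors $a_{s,u}$, for $s\le K$ and $u<m$, are linearly independent over the rationals.*

This holds for Lebesgue-almost every $A$, even when $d=1$. It does not require any input to reveal the hidden state.

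A candidate $(b',A',\delta')$ of the same form is *valid* if it reproduces $f_1,\dots,f_K$ a.e. Under linear abduction, candidates also have $b'\equiv\mathbf 1$. Candidates need not be diverse and may be chosen with knowledge of the true model.

**Illustrative example.** With two subtypes, $f_s=\delta_2+p_{s,1}(\delta_1-\delta_2)$. Where $\delta_1\ne\delta_2$, three clinics reveal

$$
\frac{f_1-f_2}{f_1-f_3}=\frac{p_{1,1}-p_{2,1}}{p_{1,1}-p_{3,1}},
$$

from which deduction has disappeared. For $m\ge3$ the sources reveal only one vector in the column space of the matrix $(p_{s,u})$. A wrong candidate need only match that vector, so we must control every way in which two such column spaces can intersect.

## 3 Identification and Partial Transportability

### 3.1 Linear abduction

The sources *disagree* if $f_r\ne f_s$ on a set of positive $\mu$-measure for some $r,s$. This is a property of the observed distributions.

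**Theorem 3.1** (Exact number of sources)**.** *Suppose Assumptions 2.1–2.3 hold with linear abduction.*

*(i) If $K\ge2m-1$ and the sources disagree, every valid candidate satisfies $\delta'=\Pi\delta$ a.e. for a single permutation $\Pi$.*

*(ii) If $K\le2m-2$, then for every diverse $A$ there are a diverse $A'$ arbitrarily close to $A$ and analytic maps $\delta,\delta':\mathbb R^d\to(0,1)^m$ with the following properties. The models $(A,\delta)$ and $(A',\delta')$ have the same source conditionals, the $2m$ entries of $\delta$ and $\delta'$ are pairwise distinct a.e., and the sources disagree if $K\ge2$.*

The permutation in (i) is the same at all inputs. Thus, when $U$ accounts for all confounding, the state-specific causal effects $\delta_u(\tilde x_1)-\delta_u(\tilde x_2)$ are identified.

Part (i) follows from a statement about the abduction maps alone. Let $R(x)$ be the $K\times2m$ matrix with rows $(p_s(x)^\top,-p_s'(x)^\top)$. Validity says that $(\delta,\delta')\in\ker R(x)$. Define

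$$
L_0=\{(\delta,\delta'):\delta\text{ is constant}\},\qquad L_\Pi=\{(\delta,\delta'):\delta'=\Pi\delta\},
$$

and let $\mathcal L$ be the finite collection of these subspaces.

**Proposition 3.2** (Kernel dichotomy)**.** *Let $A$ be diverse and $K\ge2m-1$. For every $A'$ there is $L\in\mathcal L$ such that $\ker R(x)\subseteq L$ for Lebesgue-almost every $x$.*

Counting equations does not prove this, because each candidate row may depend on all the true rows. We continue the log odds to complex values and move one source at a time to a pole of its softmax. Each step imposes a new constraint on $\delta$ while preserving the rank of the candidate. The process stops only when the remaining candidate rows are a rearrangement of the true ones, and a separate argument handles that case. Sections A.1–A.5 give the proofs.

### 3.2 Linear shifts

We now allow an arbitrary baseline, so both factors in (1) are nonparametric.

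**Theorem 3.3** (Only the shift must be linear)**.** *Suppose Assumptions 2.1–2.3 hold, the entries of $\delta$ are pairwise distinct a.e., and $K\ge40m$. For every valid candidate there is a single permutation $\Pi$ such that $\delta'=\Pi\delta$ a.e., and $p_s'=\Pi p_s$ a.e. for all but at most $20m$ sources.*

The examples of Theorem 3.1(ii) belong to this model, so the order $m$ is optimal. We have not optimized the constant.

At a fixed input, the true and candidate baselines and deductions comprise $4m-2$ numbers. The proof (Section A.6) shows that so few numbers can conceal only $O(m)$ wrong abduction maps.

### 3.3 Partial transportability

Write $p_{A_\star}$ for the map (2) with the true baseline and coefficients $A_\star$.

**Corollary 3.4** (Compatible target rules)**.** *Under the hypotheses of Theorem 3.1(i) or Theorem 3.3, the target conditionals compatible with the sources are, up to $\mu$-null sets, exactly*

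$$
\{\,p_{A_\star}^\top\delta\ :\ A_\star\in\mathbb R^{(m-1)(d+1)}\,\}. \tag{3}
$$

This is the set one would obtain by recording $U$ in every source. However complicated the mechanism is, only $(m-1)(d+1)$ target parameters remain unknown. At a given input, the closure of the possible predictions is $[\min_u\delta_u,\max_u\delta_u]$.

## 4 Algorithm and Guarantee

We return to linear abduction. Causal Robust Optimization (Jalaldoust et al., 2024; Anonymous, 2026) searches over all models that fit the sources. By Corollary 3.4, one fitted model is enough once $K\ge2m-1$.

Let $\mathcal H$ be a class of classifiers with values in $[\tau,1-\tau]$, where $0<\tau<1/2$. Let $\mathrm{Risk}(h;\delta,A_\star)$ be the cross-entropy of $h$ under the target input law and the conditional $p_{A_\star}^\top\delta$. A learner who knew the mechanism would have minimax value

$$
V^\star=\inf_{h\in\mathcal H}\sup_{A_\star}\mathrm{Risk}(h;\delta,A_\star).
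$$

**Algorithm 1** Robust prediction from one fitted mechanism

1. Fit a pair $(A',\delta')$ to the sources, with $A'$ in a fixed compact box $\mathcal A$.
2. Return $\hat h\in\mathcal H$ minimizing $\sup_{A_\star}\mathrm{Risk}(h;\delta',A_\star)$ to within $\epsilon$.

Let $\eta$ be the excess population cross-entropy of the fit, summed over the sources. Let $\gamma=\mathbb E_\mu\operatorname{dist}(\delta,\mathbb R\mathbf 1)$, which is positive when the sources disagree.

**Theorem 4.1** (Stability and target risk)**.** *Assume the hypotheses of Theorem 3.1(i). Suppose $X$ has bounded support and bounded density under $\mu$, and the input laws satisfy $\mu\le\rho P^s$ for all sources and $P^\star\le\rho\mu$. There are $C,\alpha>0$, depending only on $A$, $\mathcal A$, $\rho$ and the law of $X$ under $\mu$, such that*

$$
\min_\Pi\mathbb E_\mu\|\delta'-\Pi\delta\|\le\frac{C\eta^\alpha}{\gamma}. \tag{4}
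$$

*The actual target risk of the returned classifier satisfies*

$$
R_{P^\star}(\hat h)\le V^\star+\epsilon+2\rho\log\frac{1-\tau}{\tau}\cdot\frac{C\eta^\alpha}{\gamma}. \tag{5}
$$

The constants are uniform over all measurable $\delta$ and $\delta'$. Hence any polynomial rate for source prediction within the model yields a polynomial rate for the hidden mechanism. The proof (Section A.7) does not give an explicit exponent, and we make no claim about computational cost.

## 5 Conclusion

Finitely many domains can remove the entanglement between abduction and deduction. The exact number is $2m-1$ under linear abduction, and it remains of order $m$ when only the shift is linear. Beyond that point, uncertainty about the target concerns only its own abduction. The exact constant for linear shifts, the optimal exponent in (4), and efficient fitting remain open.

## A Proofs of the Main Results

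Put $t_s=(e^{\ell_{s,u}})_{u\in[m]}$ and $Z_s=\mathbf 1^\top t_s$, and define $t_s',Z_s'$ likewise. Let $\Lambda$ be the rational span of all slopes in $A$ and $A'$. We use repeatedly that exponentials with distinct slopes are linearly independent, and that a nonzero analytic function vanishes only on a null set.

### A.1 Independent log odds

Under linear abduction, the equations defining $\ker R$ are

$$
Z_s'\,t_s^\top\delta=Z_s\,t_s'^{\top}\delta'. \tag{6}
$$

Extend the true slopes to a rational basis of $\Lambda$, of size $N$. Let $z(x)\in\mathbb R^N$ list the true log odds, followed by the inner products of $x$ with the added basis vectors. Each $\ell'_{s,v}$ is an affine function of $z(x)$ with rational slopes.

Now regard $z$ as a free variable. It has disjoint blocks $z_s$ of length $m-1$, with $t_s=(e^{z_s},1)$. A polynomial in the entries of the $t_s,t_s'$ is an exponential sum in $z$ with rational slopes. Distinct rational slopes in $z$ give distinct slopes in $x$. The polynomial therefore vanishes identically in $x$ if and only if it vanishes identically in $z$.

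Consequently a matrix of such polynomials has one *generic* rank, attained for almost every $x$, almost every real $z$, and almost every complex $z$. The inclusion $\ker R\subseteq L$ is a rank condition, so it holds almost everywhere or fails almost everywhere. It suffices to prove Proposition 3.2 for generic $z$.

Say that source $r$ *copies* source $s$ if $p_r'=\Pi p_s$ identically for some $\Pi$, where $r=s$ is allowed. A source copies at most one source. For a set $S$ of sources, let $S^\circ$ consist of those on cycles of the copying relation within $S$. The vectors $p_r'$, $r\in S^\circ$, vary independently and freely, so any $m$ or fewer of them are generically linearly independent.

### A.2 Sources that copy one another

**Lemma A.1.** *Suppose $S=S^\circ$ and $m<n=|S|\le2m-1$. The generic solution space of (6), for $s\in S$, lies in some $L_\Pi$ or has dimension at most $2m-n$.*

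*Proof.* For a permutation $\pi$ of $S$ and permutation matrices $\Pi_r$, the equations read

$$
p_r^\top\delta=p_{\pi(r)}^\top\Pi_r\delta',\qquad r\in S. \tag{7}
$$

Here $p=(p_r)$ ranges over a product of open real simplices. Call $(\delta,\delta')$ *exceptional* if $\delta$ is nonconstant and the pair lies in no $L_\Pi$. Fix an exceptional pair, and let bars denote centering. Equations (7) are affine in $p$. A linear relation among their linear parts, with coefficients $\lambda_r$, means

$$
\lambda_{\pi(r)}\bar\delta=\lambda_r\Pi_r\bar\delta'\qquad(r\in S).
$$

Since $\bar\delta\neq0$, one coefficient determines all the others on its cycle. If one is nonzero, all on that cycle are nonzero. Multiplying norms around the cycle then gives $\|\bar\delta\|=\|\bar\delta'\|$, and hence $\bar\delta=\pm\Pi_r\bar\delta'$.

We split the exceptional pairs into two classes.

- Pairs with $\bar\delta\neq\pm\Pi\bar\delta'$ for all $\Pi$ form a set of dimension at most $2m$. For each, the solutions $p$ have codimension at least $n$.
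- The remaining pairs form a set of dimension at most $m+1$. A cycle of length $l\ge2$ imposes at least $l-1\ge l/2$ independent conditions on $p$. A fixed point imposes the nontrivial condition $p_r^\top(\delta-\Pi_r\delta')=0$. Different cycles involve different variables, so the solutions $p$ have codimension at least $\lceil n/2\rceil$.

By the fiber dimension formula for semialgebraic sets, for almost every $p$ the exceptional solutions have dimension at most

$$
\max\{2m-n,\ m+1-\lceil n/2\rceil\}=2m-n,
$$

where we used $\lfloor n/2\rfloor\le m-1$.

Generically the candidate rows have rank $m$, so a solution with constant $\delta$ has $\delta'=\delta$. If the solution space lies in no $L_\Pi$, its exceptional points therefore form a dense open subset of it. The dimension bound follows. □

### A.3 Removing a source at a pole

Throughout this subsection $m\ge3$ and $z\in\mathbb C^N$. For the induction we allow the candidate intercepts to be complex, provided no $Z_r'$ vanishes identically. Slopes remain rational. Let $H_s=\{z:Z_s=0\}$, a smooth hypersurface. A *piece* of $H_s$ is a nonempty relatively open subset.

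With $q$ a common denominator of the slopes, all entries of $t,t'$ are Laurent monomials in $y=e^{z/q}$.

**Lemma A.2.** *A nonzero Laurent polynomial with at most $m$ terms that vanishes on a piece of $H_s$ is a monomial multiple of $Z_s$. In particular, $Z_r'$ vanishes on a piece of $H_s$ only if $r$ copies $s$.*

*Proof.* Call $c_m+\sum_{u<m}c_uy_{s,u}^j$, with all $c_u\ne0$ and $j\ge1$, a diagonal polynomial. It defines a smooth projective hypersurface of positive dimension, so it is irreducible. In particular $Z_s$ is irreducible, and it divides the given polynomial $G$.

The Newton polytope of $G$ thus has the Newton simplex of $Z_s$ as a Minkowski summand. It has dimension at least $m-1$ and at most $m$ vertices, so it is a simplex and $G$ has exactly $m$ terms. Every summand of a simplex is homothetic to it (Grünbaum, 2003, Chapter 15). Hence $G$ is a monomial times a diagonal polynomial. That polynomial is irreducible and divisible by $Z_s$, so it is proportional to $Z_s$. □

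Let $T_S'$ be the matrix with rows $t_r'^{\top}$, $r\in S$. Write $k(S)$ for its generic rank and $\nu(S)=|S|-k(S)$.

**Lemma A.3.** *Suppose $S\ne S^\circ$ and $k(S\setminus r)=k(S)$ for every $r\in S$. There is $s\in S$, copied by no source in $S$, such that $T'_{S\setminus s}$ has rank $k(S)$ on a dense open subset of $H_s$.*

*Proof.* First suppose some direction $\xi\in\mathbb C^N$ leaves every $\ell'_{r,v}$, $r\in S$, unchanged and has $\xi_s\ne0$ for some $s\in S$. No source in $S$ copies this $s$. Choose a nonzero minor $\Delta$ of $T'_{S\setminus s}$ of order $k(S)$. It is invariant along $\xi$.

The linear form $\partial_\xi Z_s=\sum_{u<m}\xi_{s,u}t_{s,u}$ is not proportional to $Z_s$, so $\xi$ is transverse to $H_s$ on a dense open subset. If $\Delta$ vanished on a piece of $H_s$, translating along $\xi$ would make it vanish on an open subset of $\mathbb C^N$. This is impossible.

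Now suppose there is no such direction. Then the linear parts of the $|S|(m-1)$ functions $\ell'_{r,v}$, $r\in S$, $v<m$, span all $|S|(m-1)$ coordinates $z_{s,u}$, $s\in S$. They are therefore linearly independent, and the corresponding entries $t'_{r,v}$ are independent variables. The rank hypothesis forces $|S|>m$ and $k(S)=m$. Since $S\ne S^\circ$, copying is not a permutation of $S$, so some $s\in S$ is not copied.

Let $\Delta$ be the determinant of $m$ rows of $T'_{S\setminus s}$, numbered $1,\dots,m$. As a polynomial in their entries it is a dehomogenized generic determinant, and so is irreducible. Suppose it vanishes on a piece of $H_s$.

A direction $\xi$ gives an $m\times m$ array $g_{rv}=\partial_\xi\ell'_{r,v}$. Modulo arrays of the form $\alpha_r+\beta_v$, these fill a space of dimension $(m-1)^2>m-1$. We can thus choose $\xi$ with $\xi_s=0$ whose array is not of that form. This direction is tangent to $H_s$, so

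$$
\partial_\xi\Delta=\sum_{\omega}\operatorname{sgn}(\omega)\Big(\sum_r g_{r,\omega(r)}\Big)\prod_r t'_{r,\omega(r)}
$$

vanishes on the same piece; the outer sum is over permutations of $[m]$.

Coprime polynomials have common zeros of codimension at least two, and the map from $z$ to these entries is a submersion. Hence $\Delta$ divides $\partial_\xi\Delta$, and by degree the quotient is constant. Then $\sum_rg_{r,\omega(r)}$ does not depend on $\omega$. Comparing permutations that differ by a transposition gives $g_{rv}=\alpha_r+\beta_v$, a contradiction. □

For a fixed subspace $W\subseteq\mathbb C^m$ containing $\mathbf 1$, consider the solutions in $W\times\mathbb C^m$ of (6), for $s\in S$. Let $\kappa(S,W)$ be their generic dimension, which is also their minimum dimension over $z$. Their projection onto $\delta$ has generic dimension

$$
D(S,W)=\kappa(S,W)-m+k(S)\ge1.
$$

**Lemma A.4.** $D(S,W)\le\max\{1,\ D(S^\circ,W)+\nu(S^\circ)-\nu(S)\}.$

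*Proof.* We use induction on $|S|$. There is nothing to prove when $S=S^\circ$.

Suppose $k(S\setminus r)<k(S)$ for some $r$. Generically, equation $r$ can be met by changing $\delta'$ without affecting the other equations. Deleting $r$ thus preserves $D(S,W)$ and $\nu(S)$. If $r\notin S^\circ$, it also preserves $S^\circ$. If $r\in S^\circ$, then $|S^\circ|\le m$, since otherwise the other rows of $S^\circ$ would span row $r$. In that case $D(S^\circ,W)=\dim W$ and $\nu(S^\circ)=0$ both before and after the deletion. Either way, induction applies.

Otherwise take $s$ from Lemma A.3, and note that $s\notin S^\circ$. If $D(S^\circ,W)\ge2$, fix a generic point and a solution there of the equations of $S^\circ$ whose first component $\delta^\dagger\in W$ is nonconstant. By Lemmas A.2 and A.3 we can choose $z^\dagger\in H_s$ at which:

1. $T'_{S\setminus s}$ has rank $k(S)$;
2. every $Z_r'$, $r\in S$, is nonzero;
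3. every $2\times2$ minor of every pair $(t_r',\Pi t_{s'})$ is nonzero, unless it vanishes identically;
4. $t_s^\top\delta^\dagger\ne0$, if $\delta^\dagger$ was chosen.

Restrict the sources in $S\setminus s$ to the slice $z_s=z_s^\dagger$, and call the resulting system $\widehat S$. It is admissible by condition 2. By condition 1, $k(\widehat S)=k(S)$ and $\nu(\widehat S)=\nu(S)-1$. By condition 3 no new copying relation appears, so $\widehat S^\circ=S^\circ$. The equations of $S^\circ$ do not involve $z_s$ and are unchanged.

At a generic point of the slice, $Z_s=0$ and $Z_s'\ne0$. Equation $s$ then says that $\delta$ lies in the fixed subspace

$$
\widehat W=\{\delta\in W:t_s(z^\dagger)^\top\delta=0\},
$$

which contains $\mathbf 1$. Restriction cannot lower the minimum kernel dimension, so $\kappa(S,W)\le\kappa(\widehat S,\widehat W)$. Since the ranks agree, $D(S,W)\le D(\widehat S,\widehat W)$. Induction gives

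$$
D(S,W)\le\max\{1,\ D(S^\circ,\widehat W)+\nu(S^\circ)-\nu(\widehat S)\}.
$$

Condition 4 gives $D(S^\circ,\widehat W)\le\max\{1,D(S^\circ,W)-1\}$. Substituting this, and using $\nu(S^\circ)\le\nu(\widehat S)=\nu(S)-1$, proves the lemma. □

### A.4 Sufficiency of $2m-1$ sources

*Proof of Proposition 3.2.* Additional sources shrink the kernel, so we may take $K=2m-1$.

**The case $m\ge3$.** Let $S=[K]$, $W=\mathbb C^m$ and $n=|S^\circ|$. We have $\nu(S)\ge m-1$. If $n\le m$, then $D(S^\circ,W)+\nu(S^\circ)=m$. If $n>m$, Lemma A.1 either puts the kernel inside some $L_\Pi$, which finishes the proof, or gives

$$
D(S^\circ,W)+\nu(S^\circ)\le(2m-n)+(n-m)=m.
$$

Lemma A.4 now yields $D(S,W)=1$. The generic kernel therefore lies in $L_0$.

**The case $m=2$.** Let $\sigma$ be the logistic function, and abbreviate the first coordinates by $p_s=\sigma(z_s)$ and $p_s'=\sigma(\ell_s')$. Let $\Delta$ be the determinant with rows $(1,p_s,p_s')$, $s=1,2,3$. If $\Delta\not\equiv0$, the generic kernel is spanned by $(\mathbf 1,\mathbf 1)$ and lies in $L_0$.

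Suppose $\Delta\equiv0$. Setting $z_r=z_s$ forces $\ell_r'=\ell_s'$, so $\ell_r'-\ell_s'$ is a multiple of $z_r-z_s$. The three cyclic differences sum to zero, so the multipliers agree. Hence $\ell_s'=cz_s+g(z)$ for a common affine function $g$. If $c=0$, the candidate rows coincide. Then $p_s\delta_1+(1-p_s)\delta_2$ is independent of $s$, and the generic kernel lies in $L_0$.

If $c\ne0$, divide $\Delta$ by the Vandermonde determinant of $z_1,z_2,z_3$ and let all three tend to $y$, keeping the other coordinates fixed. The resulting Wronskian identity is

$$
c\,\tanh\frac{cy+g(y,y,y,\dots)}2=\tanh\frac y2\qquad(y\in\mathbb R).
$$

The argument on the left is affine in $y$. Comparing ranges gives $|c|=1$, and after relabeling the candidate states we have $c=1$. Thus

$$
p_s'=\frac{e^gp_s}{1+(e^g-1)p_s}.
$$

For a fixed value $g\neq0$, this function of $p_s$ is strictly convex or strictly concave, so three distinct points on its graph are not collinear. Therefore $g\equiv0$ and $p_s'=p_s$. The generic kernel is then some $L_\Pi$. □

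*Proof of Theorem 3.1(i).* A valid candidate has $(\delta,\delta')\in\ker R(x)$ a.e. Since $X$ has a density, Proposition 3.2 puts this pair in one $L\in\mathcal L$ a.e. If $L=L_0$, the sources agree a.e. Hence $L=L_\Pi$. □

### A.5 Necessity of $2m-1$ sources

*Proof of Theorem 3.1(ii).* By adding diverse sources, assume $K=2m-2$. Choose $A'$ near $A$ so that their slopes are jointly rationally independent. By Section A.1, a polynomial in the vectors $p_s,p_s'$ that does not vanish on the whole product of simplices is nonzero for almost every $x$.

Delete the last column of $R$, form the vector of signed maximal minors, and append a zero. This gives a bounded analytic vector $\theta(x)\in\ker R(x)$ that is polynomial in $(p,p')$.

Identify the $2m$ coordinates with the vertices of the complete bipartite graph $K_{m,m}$. Remove one edge from a Hamiltonian path, and set the rows of $R$ equal to the vectors $(e_u^\top,-e_v^\top)$ of the remaining edges. This matrix has full row rank, also after deleting a column, because its columns sum to zero. Thus $\theta$ is nonzero, constant on each of the two subpaths, and zero on one of them.

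Any two vertices can be separated in this way. Every difference of two coordinates of $\theta$ is therefore nonzero a.e. Assigning sources 1 and 2 to edges in different subpaths shows likewise that $p_1-p_2$ has a.e. nonzero inner product with the first half of $\theta$. The pair $(\delta,\delta')=\tfrac12(\mathbf 1,\mathbf 1)+\varepsilon\theta$, for small $\varepsilon>0$, has all the stated properties. □

### A.6 Linear shifts

We use Balinski's theorem: the graph of a $D$-dimensional polytope stays connected after deleting any $D-1$ or fewer vertices (Balinski, 1961).

**Lemma A.5.** *Let $w_u,w_v'$, for $u,v\in[m]$, be points of a Euclidean space, and let $\beta_u,\beta_v'>0$. Suppose that for all $y$*

$$
\frac{\sum_u\beta_u\delta_ue^{w_u^\top y}}{\sum_u\beta_ue^{w_u^\top y}}
=\frac{\sum_v\beta_v'\delta_v'e^{w_v'^{\top}y}}{\sum_v\beta_v'e^{w_v'^{\top}y}}. \tag{8}
$$

*Suppose that disjoint nonempty subsets of $[m]$ have different $\beta$-weighted means of $\delta$, and that the $w_u$ have affine dimension $m-1-j$, where $3j\le m-2$. Then there are $J\subseteq[m]$ with $|J|\ge m-3j$ and an injection $v:J\to[m]$ such that $\delta'_{v(u)}=\delta_u$ and $\beta'_{v(u)}/\beta_u$ is constant on $J$.*

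*Proof.* Let $P=\operatorname{conv}(w_u)$ and $P'=\operatorname{conv}(w_v')$. The *value* of a vertex is the weighted mean of $\delta$, or of $\delta'$, over the indices located there. It is the limit of (8) along any ray interior to the normal cone of that vertex.

The vertices of $P$ have distinct values. The open normal cone of a vertex of $P'$ therefore meets the open normal cone of exactly one vertex of $P$, and is contained in it. *Assign* the former vertex to the latter. Every vertex of $P$ receives at least one assignment, and assignment preserves values.

Let $P$ have $n\ge m-j$ vertices. For each, select one index located there and one primed index located at a vertex assigned to it. There remain $m-n$ spare indices on each side. Each spare index marks at most one vertex of $P$:

- An unprimed spare at a vertex marks that vertex. One in the relative interior of an edge marks one endpoint.
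- A primed spare picks a vertex of $P'$ by the same rule and marks the vertex to which it is assigned.

There are at most $2(m-n)\le2j\le\dim P-1$ marks. The unmarked vertices thus form a connected graph with at least $3n-2m\ge m-3j$ vertices.

An unmarked vertex carries a single index $u$. It has a single assigned vertex, which has the same normal cone and carries a single index $v(u)$. Hence $\delta'_{v(u)}=\delta_u$. Let $J$ consist of these indices $u$.

If $u_1,u_2\in J$ are adjacent, their normal cones share a facet. A ray in the relative interior of that facet exposes an edge of $P$ and an edge of $P'$, each carrying only its two endpoint indices. The limit of (8) along this ray equates two weighted means of the distinct numbers $\delta_{u_1},\delta_{u_2}$. So $\beta'_{v(u_1)}/\beta_{u_1}=\beta'_{v(u_2)}/\beta_{u_2}$, and connectivity finishes the proof. □

*Proof of Theorem 3.3.* Fix a valid candidate. Let $F$ be the countable field generated over $\mathbb Q$ by the exponentials of all true and candidate intercepts. Call an input *regular* if the source equations hold there, $\delta$ has distinct entries, and the numbers $e^{\lambda^\top x}$, $\lambda\in\Lambda$, are linearly independent over $F$. There are countably many possible relations, so almost every input is regular.

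Fix a regular input. For a rational subspace $\Gamma\subseteq\Lambda$, let $F_\Gamma\subseteq\mathbb C$ be the algebraic closure of $F(e^{\lambda^\top x}:\lambda\in\Gamma)$. By regularity, rationally independent slopes give algebraically independent exponentials. Hence $F_\Gamma$ has transcendence degree $\dim\Gamma$ over $F$, and exponentials from distinct cosets of $\Gamma$ are linearly independent over $F_\Gamma$.

Let $\Lambda_s$ and $\Lambda_s'$ be the rational spans of the true and candidate slopes of source $s$. By diversity, each $\Lambda_s$ has dimension $m-1$ and their sum is direct. Call $s$ *exact* if $p_s'=\Pi p_s$ and $\delta'=\Pi\delta$ at this input, for some $\Pi$. We first show that at most $20m-11$ sources are not exact.

**Step 1: coincident means.** Discard each source for which two disjoint nonempty sets of states have equal $p_s$-weighted means of $\delta$. Since $\delta$ has distinct entries, such an equality is a nontrivial polynomial relation among $t_{s,1},\dots,t_{s,m-1}$ over $F(b,\delta)$. If $n$ sources are discarded, comparing transcendence degrees gives $n(m-1)\le(2m-1)+n(m-2)$. Thus $n\le2m-1$.

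**Step 2: ordering the sources.** Let $\Gamma_0$ be the subspace of those $\lambda\in\Lambda$ for which $e^{\lambda^\top x}$ is algebraic over $F(b,b')$. Then $\dim\Gamma_0\le2m-2$. Define

$$
c_s=\dim(\Gamma_0+\Lambda_s+\Lambda_s')-\dim(\Gamma_0+\Lambda_s)\le m-1,\qquad g_s=\max\{3,c_s\}.
$$

Order the remaining sources by nondecreasing $g_s$.

**Step 3: a chain of varieties.** The point $\theta=(b,\delta,b',\delta')$, with $b_m=b'_m=1$ omitted, lies in $\mathbb C^{4m-2}$. It is a zero of every polynomial

$$
Q_s(b,\delta,b',\delta')=\sum_{u,v}t_{s,u}t'_{s,v}\,b_ub_v'(\delta_u-\delta_v').
$$

Start with $V=\mathbb C^{4m-2}$ and $\Gamma=\Gamma_0$, and process the sources in order.

- If $Q_s$ vanishes on $V$, call $s$ *redundant* and record $j_s=\dim(\Lambda_s\cap\Gamma)$.
- Otherwise call $s$ *cutting*. Replace $V$ by an irreducible component of $V\cap\{Q_s=0\}$ containing $\theta$, and replace $\Gamma$ by $\Gamma+\Lambda_s+\Lambda_s'$.

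At all times $V$ is irreducible, contains $\theta$, and is defined over $F_\Gamma$. Each cutting source lowers its dimension, so there are at most $4m-2$ of them.

**Step 4: redundant sources.** Let $s$ be redundant, and take $V,\Gamma$ at that stage. Group the terms of $Q_s$ by the coset of $a_{s,u}+a'_{s,v}$ modulo $\Gamma$. By linear independence over $F_\Gamma$, each group vanishes at every $F_\Gamma$-point of $V$. These points are Zariski dense, so each group vanishes at $\theta$.

This gives (8), after clearing denominators, with $\beta_u=b_ut_{s,u}$ and $\beta_v'=b_v't'_{s,v}$. The points $w_u,w_v'$ are the images of $a_{s,u},a'_{s,v}$ in $(\Lambda/\Gamma)\otimes_{\mathbb Q}\mathbb R$. The $w_u$ have affine dimension $m-1-j_s$.

If $j_s=0$, Lemma A.5 shows that $s$ is exact. If $j_s\ge1$, we claim

$$
g_s\le3j_s. \tag{9}
$$

This is immediate when $3j_s\ge m-1$. Otherwise apply Lemma A.5 and fix $u_0\in J$. For $u\in J$, the equality $\beta'_{v(u)}/\beta_u=\beta'_{v(u_0)}/\beta_{u_0}$ shows that

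$$
(a'_{s,v(u)}-a'_{s,v(u_0)})-(a_{s,u}-a_{s,u_0})\in\Gamma_0.
$$

The vectors $a'_{s,v}-a'_{s,v(u_0)}$, $v\in[m]$, span $\Lambda_s'$. All but at most $m-|J|\le3j_s$ of them lie in $\Gamma_0+\Lambda_s$, which proves (9).

**Step 5: counting.** Let $\mathcal C$ be the set of cutting sources and $\mathcal R$ the set of redundant sources with $j_s\ge1$. After $i$ sources have been processed, $\Gamma$ contains $\Lambda_s$ for each processed $s\in\mathcal C$, and a $j_s$-dimensional subspace of $\Lambda_s$ for each processed $s\in\mathcal R$. These subspaces have direct sum. Each cutting source raised $\dim\Gamma$ by at most $m-1+c_s$. Together with (9), this gives

$$
\tfrac13\sum_{s\in\mathcal R,\ s\le i}g_s-\sum_{s\in\mathcal C,\ s\le i}g_s\le2m-2\qquad\text{for every }i.
$$

Summation by parts against the nonincreasing weights $1/g_s\le1/3$ yields $|\mathcal R|/3-|\mathcal C|\le(2m-2)/3$. The number of sources that are not exact is therefore at most

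$$
(2m-1)+4(4m-2)+(2m-2)=20m-11.
$$

**Step 6: a single permutation.** At a regular input all exact sources use the same permutation, since $\delta$ has distinct entries. Fix a regular input $\tilde x_0$, with permutation $\Pi$ and set of exact sources $S_0$. For $r,s\in S_0$, the entrywise ratios satisfy

$$
t_s'/t_r'\ \propto\ \Pi(t_s/t_r) \tag{10}
$$

at $x_0$. These are binomial relations over $F$, so by regularity they hold for every $x$.

At any other regular input, at least two sources $r,s\in S_0$ are exact, because $K\ge40m$. Thus (10) also holds identically for this pair with the permutation belonging to that input. The two permuted lists of slopes of $t_s/t_r$ then differ by a common translation, which is zero since the lists have equal sums. These slopes are distinct, so the permutations coincide.

Hence $\delta'=\Pi\delta$ and $p_r'=\Pi p_r$ at the second input. Applying (10) once more gives $p_s'=\Pi p_s$ there for every $s\in S_0$. □

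*Proof of Corollary 3.4.* Every valid candidate has $\delta'=\Pi\delta$. Under linear abduction, the family of target abduction maps is invariant under relabeling. Under Theorem 3.3, the candidate's target abductions are the affine tilts of any one $p_s'$, and $p_s'=\Pi p_s$ for some $s$. In both cases the candidate's target rules belong to (3). Conversely, changing $A_\star$ in the true model leaves the sources unchanged and produces every member of (3). □

### A.7 Stability

We use the fact that the real field with restricted analytic functions is o-minimal and polynomially bounded (van den Dries, 1986; 1998). In particular, a definable family of subsets of $\mathbb R$ has a uniformly bounded number of connected components. Also, a positive definable function on $(0,1)$ exceeds a fixed power of its argument near zero.

*Proof of Theorem 4.1.* Let $\Omega$ be a closed cube containing the support of $X$. For $L\in\mathcal L$, define the compact sets

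$$
B_L(A',\varepsilon,\zeta)=\{x\in\Omega:\ \exists\,\theta\in[0,1]^{2m}\text{ with }\|R(x)\theta\|\le\varepsilon,\ \operatorname{dist}(\theta,L)\ge\zeta\}.
$$

They form a definable family as $A'$ ranges over $\mathcal A$.

Volume need not be definable, so we use a substitute. In dimension zero, call only the empty set $\zeta$-*thin*. In higher dimension, call a set $\zeta$-thin if the first coordinates whose slices are not $\zeta$-thin contain no interval of length $\zeta$. This property is definable and passes to subsets. By induction and Fubini's theorem, a member of our family has volume at most $C_1\zeta$ if it is $\zeta$-thin, and at least $\zeta^d$ if it is not. The first bound uses the uniform bound on components.

Fix $\zeta\in(0,1)$ and $A'\in\mathcal A$, and take $L$ from Proposition 3.2. As $\varepsilon\downarrow0$, the sets $B_L(A',\varepsilon,\zeta)$ decrease to the null set $B_L(A',0,\zeta)$. One of them therefore has volume below $\zeta^d$ and is $\zeta$-thin. For all $A''$ near $A'$, uniform continuity gives $B_L(A'',\varepsilon/2,\zeta)\subseteq B_L(A',\varepsilon,\zeta)$.

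By compactness of $\mathcal A$, some $\varepsilon\in(0,1]$ has the property that every $A'$ admits an $L$ with $B_L(A',\varepsilon,\zeta)$ $\zeta$-thin. The supremum of such $\varepsilon$ is a positive definable function of $\zeta$. Thus $\varepsilon=\zeta^q$ has this property for some fixed $q>0$ and all small $\zeta$.

Now put $\theta=(\delta,\delta')$ and $r=\mathbb E_\mu\|R\theta\|$. Pinsker's inequality gives $r\le\sqrt{\rho\eta/2}$. For each small $\zeta$, the bounded density and Markov's inequality give an $L$ with

$$
\mathbb E_\mu\operatorname{dist}(\theta,L)\le\zeta+\sqrt{2m}\,\big(C_2\zeta+r\zeta^{-q}\big).
$$

For small $r>0$ take $\zeta=r^{1/(q+1)}$, and for $r=0$ let $\zeta\downarrow0$. Enlarging the constant to cover the remaining $r$, we obtain

$$
\min_{L\in\mathcal L}\mathbb E_\mu\operatorname{dist}(\theta,L)\le C_3\eta^\alpha,\qquad\alpha=\frac1{2(q+1)}.
$$

If the minimum is attained at $L_\Pi$, then (4) follows from $\|\delta'-\Pi\delta\|=\sqrt2\operatorname{dist}(\theta,L_\Pi)$ and $\gamma\le\sqrt m$. If it is attained at $L_0$, then $\gamma\le C_3\eta^\alpha$, and (4) follows from $\|\delta'-\Pi\delta\|\le\sqrt m$.

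Finally, relabel the candidate so that $\Pi=I$; this does not change its worst-case risks. Cross-entropy is affine in the label probability, with slope at most $\log((1-\tau)/\tau)$ in absolute value. Uniformly in $h$ and $A_\star$,

$$
|\mathrm{Risk}(h;\delta',A_\star)-\mathrm{Risk}(h;\delta,A_\star)|\le\rho\log\frac{1-\tau}{\tau}\,\mathbb E_\mu\|\delta'-\delta\|.
$$

Applying this bound to $\hat h$ and to the infimum defining $V^\star$ proves (5). □

## B Finite Supports and Extensions

The exceptional set in Proposition 3.2 depends on the candidate, which could try to place a finite support inside it. The following parameter count, in the manner of Sontag (2002), limits this possibility.

**Proposition B.1** (Finite supports)**.** *Assume shared deduction, linear abduction, diverse sources and $K\ge2m-1$. Put $n_0=K(m-1)(d+1)$. For Lebesgue-almost every $(x_1,\dots,x_n)$ the following holds. If all sources give positive probability to $n$ common inputs with these representations, and disagree at more than $n_0$ of them, then every valid candidate satisfies $\delta'=\Pi\delta$ at all but at most $n_0$ of them, for a single $\Pi$.*

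*Proof.* We work in the real exponential field, which is o-minimal (Wilkie, 1996). Fix $L\in\mathcal L$. The parameters $A'$ for which $\{x:\ker R(x)\not\subseteq L\}$ has dimension below $d$ form a definable subset of $\mathbb R^{n_0}$. The tuples of $n_0+1$ points lying in one such exceptional set have dimension at most

$$
n_0+(n_0+1)(d-1)<(n_0+1)d,
$$

so they form a null set. For almost every support, Proposition 3.2 therefore gives each $A'$ an $L$ that contains the kernel at all but $n_0$ points. The disagreement hypothesis excludes $L_0$. □

**General responses.** The subspace in Proposition 3.2 depends only on $A$ and $A'$. For multiclass or real responses, apply it to the events $\{Y\le y\}$ with $y$ rational. If the sources disagree on one such event, the entire law of $Y$ given $(\tilde X,U)$ is identified up to one permutation.

**The role of the slopes.** In the model of Theorem 3.3, shifts in intercept alone never suffice. Suppose every $t_s$ is constant in $x$, and let $G$ be a positive matrix close to the identity. With $\circ$ denoting the entrywise product, set

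$$
b'=Gb,\qquad b'\circ\delta'=G(b\circ\delta),\qquad t_s'=G^{-\top}t_s.
$$

After normalization this is a valid candidate, for any finite $K$. Wherever $\delta$ is nonconstant, all entries of $\delta'$ lie strictly between $\min_u\delta_u$ and $\max_u\delta_u$. This is the ambiguity described by Henry et al. (2014). Shifts that vary with the input are what remove it.

## C Related Work

**Transportability and partial transportability.** Jalaldoust et al. (2024) introduce Causal Robust Optimization. The factorization viewpoint, the linear abduction model and the question of what the sources determine about the target come from Anonymous (2026) and Jalaldoust & Bareinboim (2026). Those works assume linear deduction and describe the compatible targets implicitly. Under overlap and diversity, we compute that set without a model for deduction. Exponential tilts were used to model distribution shift by Maity et al. (2023), with the tilt indexed by the observed label.

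**Identification under hidden confounding.** Alabdulmohsin et al. (2023) and Tsai et al. (2024) adapt to latent shift through proxies. Rahiminasab et al. (2026) weaken the proxy requirement using a rank condition across domains. Saha et al. (2026) use three conditionally independent proxies or treatments. Kivva et al. (2025) use two environments in a linear causal model. Our results use no auxiliary measurement and no conditional independence among observed variables. They rely instead on the form of the shift.

**Finite mixtures.** Identifiability theory for mixtures of experts treats parametric experts (Jiang & Tanner, 1999; Nguyen et al., 2024). When a variable moves only the mixing weights, Henry et al. (2014) obtain partial identification. Point identification has been obtained from tail restrictions (Jochmans et al., 2017), further exclusion restrictions (Compiani & Kitamura, 2016), or additive regression errors (Kitamura & Laage, 2018). In our setting the response is binary and the input enters both weights and components. The number $2m-1$ also governs mixtures observed through repeated draws from the same component (Teicher, 1963; Vandermeulen & Scott, 2019), whereas we observe one draw per individual.

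**Unlabeled sensing.** Unnikrishnan et al. (2018), Dokmanić (2019) and Tsakiris & Peng (2019) show that $2n$ generic linear measurements determine an $n$-dimensional signal despite an unknown permutation. Lemma A.1 adapts their use of cycle decompositions and dimension counts. In our problem the candidate measurement matrix ranges over a continuum. Lemmas A.2–A.4 reduce this continuum to the permutation case.
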